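# Optimal Federated Learning under Interpolation: Line Search with Client and Server Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Geetika, Tyagi and Chatterjee study federated learning with a stochastic Armijo line search. In their setting, strongly convex clients share a minimizer and the sampled losses are accurate in expectation. They state a bound of $O(\kappa\log(1/\epsilon))$ rounds, where $\kappa$ is the condition number. This bound improves with neither the number $K$ of local steps nor the number $S$ of sampled clients. We show that, up to logarithms in $K$ and $S$, the best possible bound that is independent of the number of clients is
$$\Big(\frac{\sqrt\kappa}{K}+\frac{\kappa}{SK^2}\Big)\log\frac1\epsilon .$$
We first give **Federated Accelerated Stochastic Line Search (FedASLS)**. It gains a factor $K^2$ under every participation schedule, without knowing the smoothness or strong convexity constants. We then give **Federated Double Extrapolation (FedDEx)**, which attains the displayed rate under uniform sampling. The matching lower bound holds for all randomized first-order methods. The only hypothesis we add is a positive lower bound on the accepted steps, and we show that the earlier theorem fails without one.

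## 1 Introduction

**Federated learning.** A server and $N$ clients minimize $f(w)=\frac1N\sum_{i=1}^N f_i(w)$ over $w\in\mathbb R^d$, where $f_i(w)=\mathbb E f_i(w,\xi)$ and $\xi$ is a sample or mini-batch of client $i$. In round $t$, a cohort $\mathcal S_t$ of $S$ clients receives a model, takes $K$ local steps and reports back. Our clients are $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. They share a minimizer $w^*$, but their objectives are otherwise unrelated. We count the rounds needed to shrink $\|w-w^*\|^2$ by a factor $\epsilon$.

**The line search.** Fix $c\in(0,1)$ and $\eta_{\max}>0$. At a point $w$, the SGD-Armijo step of Vaswani et al. (2019b) draws $\xi$, computes $g=\nabla f_i(w,\xi)$, and moves to $w^+=w-\eta g$. Here $\eta$ is the largest number in $(0,\eta_{\max}]$ such that
$$f_i(w-\eta g,\xi)\le f_i(w,\xi)-c\,\eta\|g\|^2. \tag{1}$$
FedSLS (Geetika et al., 2024) takes $K$ such steps on each client and applies the mean update with a server learning rate $\eta_g$. The main result of that paper, its Theorem 3, states that
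$$\mathbb E\|w_T-w^*\|^2\le\Big(1-\frac{\eta_g\eta_{\max}\mu K}{2}\Big)^T\|w_0-w^*\|^2
\quad\text{if}\quad \eta_{\max}<\frac{2c-\eta_g}{KL+4\kappa_f}. \tag{2}$$
The constant $\kappa_f$ measures the accuracy of the sampled losses. The restriction on $\eta_{\max}$ cancels the factor $K$, so the contraction is never better than $1-1/(2\kappa)$.

**Extrapolation.** FedExpSLS, from the same paper, enlarges $\eta_g$ adaptively. We use extrapolation in the sense of Nesterov (1983), on the clients as well as on the server. This meets two obstacles. The step $\eta$ is correlated with $g$, so an Armijo step is biased. Also, a decrease of one client's objective need not decrease another's.

We ask how far the round count can be reduced in this setting, and obtain the following answers.

1. **The role of line search.** The accuracy assumption yields a descent inequality and, given a floor on the accepted steps, a strong growth condition (Lemma 1). Without a floor, (2) is false (Proposition 1).
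2. **FedASLS.** A line-search method reaches the contraction $1-\Omega(\min\{1,K^2/\kappa\})$ under arbitrary participation. It knows neither $L$ nor $\mu$, the sampled losses may be non-convex, and it converges linearly for every $\eta_{\max}$ (Theorem 1).
3. **FedDEx.** With known constants and uniform sampling, $\tilde O\big((\sqrt\kappa/K+\kappa/(SK^2))\log(1/\epsilon)\big)$ rounds suffice (Theorem 2).
4. **Optimality.** Both rates have matching lower bounds, even with exact gradients and with communication after every local step (Theorem 3).

For example, let $K=S=\kappa^{1/4}$ and ignore logarithms. Then (2) gives $\kappa$ rounds, and the best bounds we can derive from other earlier work give $\kappa^{1/2}$. The optimal number is $\kappa^{1/4}$.

## 2 Related Work

**Local steps under interpolation.** Qin et al. (2022) analyze local SGD with a step independent of $K$. Mukherjee et al. (2023) prove linear convergence with local Polyak steps damped by a factor of order $K^2$. The convex results of both papers assume convex sampled losses and full participation.

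**Server extrapolation.** FedExP (Jhunjhunwala et al., 2023) chooses the server step adaptively. FedExProx (Li et al., 2024) extrapolates proximal steps and is analyzed as SGD on averaged Moreau envelopes. Anyszka et al. (2024) sharpen that analysis, and Li and Richtárik (2024) allow inexact proximal points computed by accelerated gradient descent. Woodworth and Srebro (2021) give the optimal accelerated mini-batch method under interpolation.

**Closest techniques.** Novoselov et al. (2026) study identically distributed workers with a convex objective under interpolation. When samples can be reused, they accelerate on empirical Moreau envelopes and reduce the effective smoothness by a factor of about $K$. Asi et al. (2021) accelerate on a Moreau envelope whose gradient is debiased by the multilevel estimator of Blanchet and Glynn (2015). FedDEx builds on both ideas. Its local solver adapts acceleration under strong growth (Vaswani et al., 2019a; Mishkin et al., 2024) to a proximal problem, where the noise does not vanish at the solution.

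FedASLS uses the linear coupling of Allen-Zhu and Orecchia (2017). For a single function with exact gradients and known $L$ and $\mu$, the optimal contraction of distance is due to Taylor and Drori (2023).

**Lower bounds.** Quadratics with Chebyshev spectra go back to Nemirovsky (1992). Random rotations reduce adaptive queries to Krylov methods in Chewi et al. (2023), and Novoselov et al. (2026) combine these two tools. We add a tensor product over clients, which limits what each new client can reveal.

**Theoretical guarantees.** The table specializes these results to the worst case over our problem class, for $K\le\sqrt\kappa$. The factor $\log(1/\epsilon)$ is omitted.

| Method | Rounds | Setting |
|---|---|---|
| FedSLS, as stated in (2) | $\kappa$ | stochastic gradients |
| Accelerated mini-batch method | $\sqrt\kappa+\kappa/S$ | exact client gradients |
| FedExProx with an accelerated local solver | $\tilde O(\kappa/K^2)$ | exact client gradients, $L$ known |
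| **FedASLS** | $\kappa/K^2$ | stochastic gradients, any schedule, $L,\mu$ unknown |
| **FedDEx** | $\tilde O(\sqrt\kappa/K+\kappa/(SK^2))$ | stochastic gradients, uniform sampling |

Methods with control variates, such as TAMUNA (Condat et al., 2023), need no interpolation. Their bounds grow with $N/S$.

## 3 Algorithm and Assumptions

**The two algorithms.** A FedASLS client keeps two sequences. The biased Armijo steps update $x_k$ and serve to decrease the local objective. The sequence $z_k$ takes unbiased steps, and the client's report is built from it. The server keeps a guess $\hat\eta_t$ of the smallest step that the line search accepts. The constant $c'$ is defined in Assumption 4.

> **Algorithm 1 (FedASLS).** Choose $w_0$ and $\hat\eta_0\in(0,\eta_{\max}]$. In round $t$, put $h=c'\hat\eta_t/4$, $A_k=hk^2$ and $a_k=A_k-A_{k-1}$.
>
> 1. Each client $i\in\mathcal S_t$ sets $x_0=z_0=w_t$. For $k=1,\dots,K$ it computes
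> $$y_k=\frac{A_{k-1}x_{k-1}+a_kz_{k-1}}{A_k},\qquad x_k=y_k-\eta_kg_k,\qquad z_k=z_{k-1}-a_kg_k,$$
> where $g_k$ and $\eta_k$ come from one SGD-Armijo step at $y_k$. Step $k$ raises an *alarm* if $\eta_k<\hat\eta_t$.
> 2. The client returns $w^i=\frac1K\sum_{k=1}^K\frac{w_t+z_k}2$ and reports whether it had an alarm.
> 3. If there was no alarm, $w_{t+1}$ is the mean of the $w^i$ and $\hat\eta_{t+1}=\hat\eta_t$. Otherwise $w_{t+1}=w_t$ and $\hat\eta_{t+1}=\hat\eta_t/2$.

FedDEx also extrapolates on the server. Its client routine, an accelerated stochastic solver with fixed steps, is given in Appendix B together with the parameters $\theta$ and $s$.

> **Algorithm 2 (FedDEx).** Set $u_0=w_0$. In round $t$, send $\tilde w_t=(u_t+\theta w_t)/(1+\theta)$ to the cohort. Let $\Delta_t$ be the mean of the returned updates $\Delta^i$, and set
> $$u_{t+1}=\tilde w_t-\Delta_t,\qquad w_{t+1}=(1-s)w_t+s\tilde w_t-\frac{\Delta_t}{2\theta}.$$

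Samples are drawn independently. The sampled losses are differentiable, and their gradients are unbiased with finite second moments. The first four assumptions are those of Geetika et al. (2024).

**Assumption 1 (Smoothness).** Each $f_i$ is $L$-smooth.

**Assumption 2 (Strong convexity).** Each $f_i$ is $\mu$-strongly convex.

**Assumption 3 (Client-wise interpolation).** One point $w^*$ minimizes every $f_i$.

**Assumption 4 (Accurate function estimates).** For the SGD-Armijo step from any point $w$,
$$\max\big\{\mathbb E|f_i(w,\xi)-f_i(w)|,\ \mathbb E|f_i(w^+,\xi)-f_i(w^+)|\big\}\le\kappa_f\,\mathbb E[\eta^2\|g\|^2],$$
and $c':=c-2\kappa_f\eta_{\max}>0$.

Since $\kappa_f$ may be enlarged, any positive lower bound on $c'$ can be used in its place. The restriction in (2) supplies one, as it is equivalent to $\eta_g+KL\eta_{\max}<2c'$.

**Assumption 5 (Step floor).** The line search always returns $\eta\ge\eta_{\min}>0$.

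If the sampled losses are $L$-smooth, this holds with $\eta_{\min}=\min\{\eta_{\max},2(1-c)/L\}$ (Vaswani et al., 2019b, Lemma 1). Geetika et al. use this floor to prove their Lemma 1, but do not list it among the hypotheses of (2).

## 4 Convergence Results

### 4.1 What the Armijo condition provides

**Lemma 1.** *Under Assumptions 1, 2 and 4, the SGD-Armijo step satisfies*
$$\mathbb E f_i(w^+)\le f_i(w)-c'\,\mathbb E[\eta\|g\|^2]. \tag{3}$$
*If Assumption 5 also holds, then with $\rho=\eta_{\max}/(c'^2\eta_{\min})$,*
$$\mathbb E\|g\|^2\le\rho\,\|\nabla f_i(w)\|^2. \tag{4}$$

In comparisons we treat $c$ and $c'$ as constants and take the sampled losses to be $L$-smooth. The restriction in (2) then gives $\eta_{\max}/\eta_{\min}\le\max\{1,c/(1-c)\}$, so $\rho=O(1)$.

The next result shows that Assumptions 1–4 alone give no rate for FedSLS. In particular, (2) needs an additional hypothesis.

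**Proposition 1.** *Fix $c,\eta_{\max},\kappa_f,\eta_g>0$ with $c<1$ and $c'>0$. Fix also $K$, $T$ and $\epsilon>0$. For $N=d=1$ and $f(w)=w^2/2$, there are sampled losses satisfying Assumptions 1–4 on which FedSLS has $\mathbb E w_T^2\ge(1-\epsilon)w_0^2$.*

Both proofs are in Appendix A.

### 4.2 Convergence of FedASLS

**Theorem 1 (Arbitrary participation).** *Let Assumptions 1–5 hold. The nonempty cohorts may be chosen arbitrarily on the basis of earlier rounds. Put $\eta_*=\min\{\hat\eta_0,\eta_{\min}/2\}$, $R=\max\{1,\hat\eta_0/\eta_{\min}\}$ and*
$$r=\frac1{72}\min\Big\{c'\mu\eta_*K^2,\ \frac{c'^2\eta_*K}{\eta_{\max}},\ 1\Big\}.$$

*(a) If $R=1$, then FedASLS satisfies $\mathbb E\|w_T-w^*\|^2\le(1-r)^T\|w_0-w^*\|^2$.*

*(b) For every $R$ and every $\delta\in(0,1/3)$, with probability at least $1-3\delta$,*
$$\|w_T-w^*\|^2\le\frac1\delta\Big(\frac{2R}\delta\Big)^{R+4}(1-r)^T\|w_0-w^*\|^2\qquad\text{for all }T.$$

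The proof is in Appendix C. To compare with (2), take $\hat\eta_0=\eta_{\max}$. With the parameters allowed in (2), we have $R=O(1)$ and $r\asymp\min\{1,\mu\eta_{\max}K^2\}$, which already gains a factor $K$.

Theorem 1 also allows larger steps. Every $\eta_{\max}\in[1/L,\,1/(\mu K)]$ gives $r\asymp\min\{1,K^2/\kappa\}$. An initial guess that is too large adds $O(R\log(R/\delta))$ to the factor $\log(1/\epsilon)$ in the round count.

### 4.3 Convergence of FedDEx

**Theorem 2 (Uniform sampling).** *Let Assumptions 1–3 hold, and let (4) hold for all $i$ and $w$ with some $\rho\ge1$. By Lemma 1, Assumptions 1–5 suffice. Let the cohorts be independent uniform subsets of size $S$, and put $\ell=\lceil\log_2(16SK^2)\rceil$. Then FedDEx satisfies*
$$\mathbb E\|w_T-w^*\|^2\le2S^2(1-s)^T\|w_0-w^*\|^2,\qquad
\frac1s=O\Big(1+\frac{\rho\,\ell^2\sqrt\kappa}{K}+\frac{\rho^2\ell^5\kappa}{SK^2}\Big),$$
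*with an absolute implied constant. In each round, a client takes at most $K$ sequential steps and uses at most $K$ stochastic gradients in expectation.*

The proof is in Appendix D.

**Remark 1.** The leading $1$ matters only when $K$ exceeds $\sqrt\kappa$ by more than logarithmic factors. In that case each client can run FedDEx by itself, with $N=S=1$ and budget $K_0=\lceil\sqrt\kappa\rceil$, for $\lfloor K/K_0\rfloor$ internal rounds. The server then averages the results. For $\rho=O(1)$, Theorem 2 gives the contraction $2\exp(-\tilde\Omega(K/\sqrt\kappa))$ per round. Thus the rate in the abstract holds for all $K$ and $S$, up to rounding to a whole number of rounds.

### 4.4 Optimality

Our lower bound allows a large class of methods. A round consists of $K$ stages. In a stage, each participating client obtains exact values and gradients at up to $B$ points, where $B$ is any fixed number. All answers are shared after every stage. Queries and the output $\hat w$ are arbitrary measurable functions of earlier answers, the cohorts and a random seed. The cohorts are drawn independently of the instance and of the method.

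On a quadratic, an Armijo step can be simulated in two stages. Line-search methods are therefore covered with $2K$ in place of $K$.

**Theorem 3 (Lower bound).** *Let $\kappa>1$ and $\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Partition the clients into groups. Suppose that, with probability at least $1/2$, at most $n$ groups appear in the first $T$ rounds and each appears in at most $q$ rounds. Then there is a dimension $d$ in which, for every method, some noiseless quadratic instance satisfying Assumptions 1–5 has $\|w_0-w^*\|=1$ and*
$$\mathbb E\|\hat w-w^*\|^2\ge\tfrac14\cosh(qK\omega)^{-2n}.$$

**Corollary 1.** *Let $\kappa\ge2$ and $\epsilon<1/4$. Suppose a method guarantees $\mathbb E\|\hat w-w^*\|^2\le\epsilon\|w_0-w^*\|^2$ after $T$ rounds in every dimension.*

*(a) Under uniform sampling from $N\ge S^2T^2$ clients,*
$$T\ge\max\Big\{\frac{\sqrt\kappa}{6K},\ \frac{\kappa}{9SK^2}\Big\}\log\frac1{4\epsilon}.$$

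*(b) Under a fixed schedule of disjoint cohorts of any size, $T\ge\frac{\kappa}{9K^2}\log\frac1{4\epsilon}$.*

The proofs are in Appendix E. By (a), Theorem 2 is optimal up to logarithms among bounds independent of $N$. By (b), the rate of FedASLS is optimal up to a constant among guarantees that hold for every schedule, when $K\le\sqrt\kappa$.

## 5 Conclusion and Discussion

When strongly convex clients share a minimizer, $K$ local steps can divide the effective condition number by $K^2$, and no larger gain is possible. A line search obtains this gain without knowledge of $L$ or $\mu$. Random cohorts allow a further linear speedup in $S$, until $S$ reaches about $\sqrt\kappa/K$.

These guarantees concern new algorithms, and we do not claim them for FedSLS itself. FedDEx needs $L$, $\mu$ and $\rho$, and for large cohorts its sample budget holds only in expectation. We leave open a version of FedDEx that needs no constants, and the optimal rate for small $N$, where clients return often.

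## References

- Z. Allen-Zhu and L. Orecchia (2017). Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*.
- W. Anyszka, K. Gruntkowska, A. Tyurin and P. Richtárik (2024). Tighter performance theory of FedExProx. arXiv:2410.15368.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford (2021). Stochastic bias-reduced gradient methods. arXiv:2106.09481.
- J. Blanchet and P. Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.
- L. Condat, I. Agarský, G. Malinovsky and P. Richtárik (2023). TAMUNA: Doubly accelerated distributed optimization under partial participation. arXiv:2302.09832.
- Geetika, S. Tyagi and B. Chatterjee (2024). Painless federated learning: An interplay of line-search and extrapolation. arXiv:2408.17145.
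- D. Jhunjhunwala, S. Wang and G. Joshi (2023). FedExP: Speeding up federated averaging via extrapolation. arXiv:2301.09604.
- H. Li, K. Acharya and P. Richtárik (2024). The power of extrapolation in federated learning. arXiv:2405.13766.
- H. Li and P. Richtárik (2024). On the convergence of FedProx with extrapolation and inexact prox. arXiv:2410.01410.
- A. Mishkin, M. Pilanci and M. Schmidt (2024). Faster convergence of stochastic accelerated gradient descent under interpolation. arXiv:2404.02378.
- J.-J. Moreau (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93.
- S. Mukherjee, N. Loizou and S. Stich (2023). Locally adaptive federated learning. arXiv:2307.06306.
- A. Nemirovsky (1992). Information-based complexity of linear operator equations. *J. Complexity* 8.
- Y. Nesterov (1983). A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR* 269.
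- K. Novoselov, Y. Dorn, D. Dvinskikh and A. Gasnikov (2026). The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354.
- T. Qin, S. R. Etesami and C. Uribe (2022). Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719.
- A. Taylor and Y. Drori (2023). An optimal gradient method for smooth strongly convex minimization. *Math. Program.* 199.
- S. Vaswani, F. Bach and M. Schmidt (2019a). Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*.
- S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel and S. Lacoste-Julien (2019b). Painless stochastic gradient: Interpolation, line-search, and convergence rates. arXiv:1905.09997.
- B. Woodworth and N. Srebro (2021). An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*.

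# Appendix

## A The Armijo Line Search

**Proof of Lemma 1.** Take expectations in (1) and replace both sampled values by the true ones. By Assumption 4, this costs at most $2\kappa_f\mathbb E[\eta^2\|g\|^2]\le2\kappa_f\eta_{\max}\mathbb E[\eta\|g\|^2]$, which gives (3).

By (3), convexity and the Cauchy–Schwarz inequality,
$$c'\,\mathbb E[\eta\|g\|^2]\le\mathbb E[\eta\langle\nabla f_i(w),g\rangle]\le\|\nabla f_i(w)\|\big(\eta_{\max}\mathbb E[\eta\|g\|^2]\big)^{1/2}.$$
Hence $\eta_{\min}\mathbb E\|g\|^2\le\mathbb E[\eta\|g\|^2]\le\eta_{\max}\|\nabla f_i(w)\|^2/c'^2$. ∎

**Proof of Proposition 1.** Let $p\in(0,1)$ and $M>0$. Put $\eta_0=\min\{\eta_{\max},2(1-c)\}$ and $\alpha=\frac12\min\{1,\kappa_fp\eta_0^2\}$. With probability $p$, the sampled loss is $w^2/2$. Otherwise it is the perturbed loss
$$f(w,\xi)=\frac{w^2}2\big(1+\alpha\sin(M\log|w|+\vartheta)\big),\qquad f(0,\xi)=0,$$
with $\vartheta$ uniform on $[0,2\pi)$. These losses are continuously differentiable, and their values and derivatives are unbiased.

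Condition (1) gives $(w^+)^2\le\frac{1+\alpha}{1-\alpha}w^2\le3w^2$. Both errors in Assumption 4 are therefore at most $\frac32\alpha w^2$. The unperturbed sample has step $\eta_0$, so $\kappa_f\mathbb E[\eta^2g^2]\ge\kappa_fp\eta_0^2w^2\ge2\alpha w^2$. Thus Assumption 4 holds for every $M$.

The losses are nonnegative, so (1) also gives $c\eta g^2\le f(w,\xi)\le w^2$. For $w\ne0$ it follows that
$$\frac{|w^+-w|}{|w|}\le\frac1{c\,|g/w|}.$$
For a perturbed sample, $g/w$ has the law of $1+\alpha\sin\vartheta+\frac{\alpha M}2\cos\vartheta$, whatever the value of $w$. Its absolute value tends to infinity in probability as $M\to\infty$.

With probability $(1-p)^{KT}$ all $KT$ samples are perturbed. Conditionally on this event, $w_T\to w_0$ in probability. Choose $p$ small and then $M$ large. ∎

## B Model Update Algorithm for FedDEx

The client receives a point $w$ and returns $\Delta^i$. There are two cases.

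**Case $K<32\rho\ell^2$.** Put $J=0$ and $\rho_K=1+\rho/K$. The client returns the mean of $K$ stochastic gradients at $w$, divided by $\rho_KL$.

**Case $K\ge32\rho\ell^2$.** Put
$$n=\Big\lfloor\frac K{2\ell}\Big\rfloor,\qquad\tau=\frac\ell n,\qquad\gamma=\frac1{18\rho^2\tau^2L},\qquad J=\min\{j\in\mathbb Z_{\ge0}:2^j\ge64\rho\tau S\}.$$
Since $n\ge K/(4\ell)$, we have
$$\frac1K\le\tau\le\frac{4\ell^2}K\le\frac1{8\rho},\qquad2^J\le16S,\qquad J\le\ell. \tag{5}$$

> **Routine $\mathrm{Prox}(w,b)$.** Set $x_0=z_0=w$. For $k=0,\dots,n-1$, put $y_k=(x_k+\tau z_k)/(1+\tau)$, let $g_k$ be the mean of $b$ stochastic gradients at $y_k$, and set
> $$G_k=\gamma g_k+y_k-w,\qquad x_{k+1}=y_k-3\rho\tau^2G_k,\qquad z_{k+1}=(1-\tau)z_k+\tau(y_k-G_k).$$
> Return $w-z_n$.

Write $D_j$ for an output of $\mathrm{Prox}(w,2^j)$. The client draws an integer $j\ge1$ with probability $2^{-j}$ and returns the multilevel estimate
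$$\Delta^i=\begin{cases}D_0+2^j(D_j-D_{j-1}),&j\le J,\\ D_0,&j>J.\end{cases}$$
This takes at most $3n\le K$ sequential steps. The expected number of stochastic gradients is at most $n(1+\frac32J)\le K$.

**Server parameters.** In both cases,
$$m=1+\frac{2048\,\rho^2\ell^4\kappa}{K^2},\qquad\theta=\max\Big\{\frac1{\sqrt m},\ \frac{36(J+1)}S\Big\},\qquad s=\frac1{8m\theta}.$$

## C Proofs for FedASLS

In Appendices C and D we translate and subtract constants so that $w^*=0$ and $f_i(0)=0$.

An alarm can occur only while $\hat\eta_t>\eta_{\min}$. Hence $\eta_*\le\hat\eta_t\le R\eta_{\min}$ for all $t$, and at most $\lceil\log_2R\rceil$ rounds have an alarm.

Fix a round and a client $i$, and write $w=w_t$. Define
$$Q_k=c'\sum_{j=1}^kA_j\eta_j\|g_j\|^2,\qquad W_k=\|z_k\|^2+2A_kf_i(x_k)+Q_k,$$
so that $W_0=\|w\|^2$.

**Lemma 2.** *Let $\mathbb E_k$ denote expectation given the history before step $k$, and let $p_k$ be the conditional probability of an alarm at that step. Then*
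$$\mathbb E_k\big[W_k\mathbf 1\{\eta_k\ge\hat\eta_t\}\big]\le(1+Rp_k/2)\,W_{k-1}.$$

*Proof.* Put
$$Y=\|z_{k-1}\|^2-2a_k\langle g_k,z_{k-1}\rangle+2c'A_k\eta_k\|g_k\|^2+2A_kf_i(x_k)+Q_{k-1}.$$
We have $a_kz_{k-1}=a_ky_k+A_{k-1}(y_k-x_{k-1})$. Convexity therefore gives
$$a_k\langle\nabla f_i(y_k),z_{k-1}\rangle\ge A_kf_i(y_k)-A_{k-1}f_i(x_{k-1}).$$
Together with (3) and the unbiasedness of $g_k$, this yields $\mathbb E_kY\le W_{k-1}$.

Next, $a_k^2\le4hA_k=c'\hat\eta_tA_k$. If $\eta_k\ge\hat\eta_t$, expanding $\|z_k\|^2$ then shows that $W_k\le Y$. In all cases, minimizing the second and third terms of $Y$ over the vector $g_k$ gives
$$Y\ge-\frac{a_k^2}{2c'A_k\eta_k}\|z_{k-1}\|^2\ge-\frac R2W_{k-1}.$$
The expectation in the lemma is thus at most $\mathbb E_kY-\mathbb E_k[Y\mathbf 1\{\eta_k<\hat\eta_t\}]\le(1+Rp_k/2)W_{k-1}$. ∎

The next lemma turns control of $W_k$ into a strict contraction of distance. This is why the algorithm does not need $\mu$.

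**Lemma 3.** *For every realization of the samples,*
$$\|w^i\|^2\le\Big(\frac12-r\Big)\|w\|^2+\frac1{2K}\sum_{k=1}^KW_k.$$

*Proof.* Put
$$Z=\frac1K\sum_{k=1}^K\|z_k-w\|^2,\qquad G=\frac Z4+\frac1{2K}\sum_{k=1}^K\big(\mu A_k\|x_k\|^2+Q_k\big).$$
Jensen's inequality, the parallelogram law and $f_i(x)\ge\frac\mu2\|x\|^2$ give
$$\|w^i\|^2\le\frac12\|w\|^2+\frac1{2K}\sum_k\|z_k\|^2-\frac Z4\le\frac12\|w\|^2+\frac1{2K}\sum_kW_k-G.$$
It remains to show that $G\ge r\|w\|^2$. Summing the identity $A_jx_j=A_{j-1}x_{j-1}+a_jz_{j-1}-A_j\eta_jg_j$ over $j\le k$ gives
$$w=x_k-\sum_{j\le k}\frac{a_j}{A_k}(z_{j-1}-w)+\sum_{j\le k}\frac{A_j\eta_j}{A_k}g_j.$$
Apply the Cauchy–Schwarz inequality to both sums, using $\sum_{j\le k}a_j=A_k$, $a_j\le2hK$ and $\sum_{j\le k}A_j\eta_j\le K\eta_{\max}A_k$. We obtain
$$A_k\|w\|^2\le3A_k\|x_k\|^2+6hK^2Z+\frac{3K\eta_{\max}}{c'}Q_k.$$
The mean of $A_1,\dots,A_K$ is at least $hK^2/3$. Averaging over $k$ gives
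$$\frac{hK^2}3\|w\|^2\le G\max\Big\{\frac6\mu,\ 24hK^2,\ \frac{6K\eta_{\max}}{c'}\Big\}.$$
Since $h\ge c'\eta_*/4$, this implies $G\ge r\|w\|^2$. ∎

**Proof of Theorem 1.** Let $\mathcal F_t$ contain the history before round $t$ and the cohort $\mathcal S_t$.

(a) There are no alarms, so Lemma 2 gives $\mathbb E[W_k\mid\mathcal F_t]\le\|w_t\|^2$. By Lemma 3, $\mathbb E[\|w^i\|^2\mid\mathcal F_t]\le(1-r)\|w_t\|^2$ for each participating client. By Jensen's inequality the same bound holds for $w_{t+1}$. Iterating proves the claim.

(b) Reveal the samples of a round client by client, in a fixed order. Call a step *live* if no earlier step of the round, in this order, raised an alarm. Let $H_t$ be the sum of the conditional alarm probabilities of the live steps. Let $I_t$ indicate that round $t$ has an alarm, and put $P_t=\mathbb E[I_t\mid\mathcal F_t]$.

For each client, Lemma 2 shows that
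$$W_k\prod_{j\le k}\mathbf 1\{\eta_j\ge\hat\eta_t\}\,e^{-Rp_j/2}$$
is a supermartingale in $k$. When $I_t=0$ all steps are live, so $H_t\ge\sum_{j\le k}p_j$. Therefore $\mathbb E[W_k(1-I_t)e^{-RH_t/2}\mid\mathcal F_t]\le\|w_t\|^2$. When $I_t=1$ we have $w_{t+1}=w_t$. Lemma 3 and Jensen's inequality now give
$$\mathbb E\big[\|w_{t+1}\|^2e^{-RH_t/2}\mid\mathcal F_t\big]\le(1-r+P_t)\|w_t\|^2\le(1-r)e^{2P_t}\|w_t\|^2.$$
By Ville's maximal inequality for nonnegative supermartingales, with probability at least $1-\delta$,
$$\|w_T\|^2\le\frac{(1-r)^T}\delta\exp\Big(\sum_{t<T}\big(\tfrac R2H_t+2P_t\big)\Big)\|w_0\|^2\qquad\text{for all }T. \tag{6}$$

To bound the exponential, let $X_j$ be adapted indicators with conditional means $\pi_j$ and $\sum_jX_j\le\lceil\log_2R\rceil$. The partial products of $2^{-X_j}e^{\pi_j/2}$ form a supermartingale, because $1-\pi_j/2\le e^{-\pi_j/2}$. Hence $\exp(\frac12\sum_j\pi_j)\le2R/\delta$ with probability at least $1-\delta$.

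Apply this once to the indicators that a live step raises an alarm, and once to the $I_t$. With probability at least $1-2\delta$, the exponential in (6) is at most $(2R/\delta)^{R+4}$. A union bound completes the proof. ∎

## D Proofs for FedDEx

### D.1 The local routine

Suppose that $K\ge32\rho\ell^2$. Fix a client $i$ and a point $w$, and define
$$F(u)=\gamma f_i(u)+\tfrac12\|u-w\|^2,\qquad p=\arg\min F,\qquad\phi_i(w)=F(p).$$
The function $F$ is $1$-strongly convex and $\Lambda$-smooth, where $\Lambda=1+\gamma L$. By (5), $9\rho^2\tau^2\Lambda\le1$.

The envelope $\phi_i$ is convex and $1$-smooth, with $\nabla\phi_i(w)=w-p=\gamma\nabla f_i(p)$ (Moreau, 1965). Since $f_i\ge0$, we also have $\|w-p\|^2\le2\phi_i(w)$.

**Lemma 4.** *Let $D=\mathrm{Prox}(w,b)$ and $\beta_b=\frac1{32S}+\frac{4\rho\tau}b$. Then, for all $x$,*
$$\mathbb E\|D-\nabla\phi_i(w)\|^2\le2\beta_b\,\phi_i(w),\qquad\phi_i(x)\ge(1-\beta_b)\phi_i(w)+\langle\mathbb ED,x-w\rangle.$$

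*Proof.* Write $\varphi=\phi_i(w)$. We have $\nabla F(y)=\gamma(\nabla f_i(y)-\nabla f_i(p))+(y-p)$, and the two summands have a nonnegative inner product. So $\|\gamma\nabla f_i(y)\|\le\|\nabla F(y)\|+\sqrt{2\varphi}$. Conditionally on the past, (4) then gives
$$\mathbb E\|G_k\|^2\le\|\nabla F(y_k)\|^2+\frac\rho b\|\gamma\nabla f_i(y_k)\|^2\le3\rho\|\nabla F(y_k)\|^2+\frac{4\rho\varphi}b.$$
By smoothness and $9\rho^2\tau^2\Lambda\le1$,
$$\mathbb EF(x_{k+1})-F(y_k)+\frac{\tau^2}2\mathbb E\|G_k\|^2\le-3\rho\tau^2\|\nabla F(y_k)\|^2+\tau^2\mathbb E\|G_k\|^2\le\frac{4\rho\tau^2\varphi}b. \tag{7}$$

Fix $u$. Expand the update of $z_k$, use convexity of the squared norm, and substitute $\tau(z_k-y_k)=y_k-x_k$. This gives
$$\begin{aligned}\tfrac12\mathbb E\|z_{k+1}-u\|^2\le{}&\tfrac{1-\tau}2\|z_k-u\|^2+\tfrac{\tau^2}2\mathbb E\|G_k\|^2\\&+\tfrac\tau2\|y_k-u\|^2+\tau\langle\nabla F(y_k),u-y_k\rangle+(1-\tau)\langle\nabla F(y_k),x_k-y_k\rangle.\end{aligned}$$
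By strong convexity, the second line is at most $\tau F(u)+(1-\tau)F(x_k)-F(y_k)$. Put $V_k=F(x_k)+\frac12\|z_k-u\|^2$. Adding (7) and taking full expectations gives
$$\mathbb EV_{k+1}\le(1-\tau)\mathbb EV_k+\tau F(u)+4\rho\tau^2\varphi/b.$$

Initially, $V_0-F(u)\le F(w)\le\varphi+\frac\Lambda2\|w-p\|^2\le2\Lambda\varphi$. Moreover $\Lambda\le K^2/9$ and $(1-\tau)^n\le e^{-\ell}\le1/(16SK^2)$. Unrolling the recursion gives $\mathbb EV_n\le F(u)+\beta_b\varphi$. Since $F(x_n)\ge\varphi$,
$$(1-\beta_b)\varphi+\tfrac12\mathbb E\|w-D-u\|^2\le\gamma f_i(u)+\tfrac12\|u-w\|^2\qquad\text{for all }u. \tag{8}$$

Taking $u=p$ proves the first claim. For the second, put $v=\mathbb ED$, apply Jensen's inequality in (8) and expand the square:
$$\gamma f_i(u)+\tfrac12\|u-x\|^2\ge(1-\beta_b)\varphi+\langle v,x-w\rangle+\tfrac12\|v+u-x\|^2.$$
Drop the last term and minimize over $u$. ∎

**Lemma 5.** *In both cases of Appendix B, there are convex $1$-smooth functions $\phi_i$ with $\phi_i(0)=0$ and $\phi_i(w)\ge\|w\|^2/(2m)$ that have the following property. Put $\beta=1/(8S)$. For all $w$ and $x$, the update $\Delta^i$ at $w$ and its mean $v_i$ satisfy*
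$$\phi_i(x)\ge(1-\beta)\phi_i(w)+\langle v_i,x-w\rangle,\qquad\|v_i-\nabla\phi_i(w)\|^2\le2\beta\phi_i(w), \tag{9}$$
$$\mathbb E\|\Delta^i\|^2\le(16+24J)\,\phi_i(w). \tag{10}$$

*Proof.* If $K<32\rho\ell^2$, take $\phi_i=f_i/(\rho_KL)$. Then $v_i=\nabla\phi_i(w)$, which gives (9). By (4) and smoothness, $\mathbb E\|\Delta^i\|^2\le\|\nabla f_i(w)\|^2/(\rho_KL^2)\le2\phi_i(w)$. The growth bound holds because $\rho_K\kappa\le2(32\rho\ell^2/K)^2\kappa\le m$.

Otherwise, take the envelopes above. From $f_i(u)\ge\frac\mu2\|u\|^2$ we get $\phi_i(w)\ge\frac{\gamma\mu}{2(1+\gamma\mu)}\|w\|^2$. This gives the growth bound, since $1+1/(\gamma\mu)=1+18\rho^2\tau^2\kappa\le m$.

The mean of the multilevel estimate telescopes to $v_i=\mathbb ED_J$. As $\beta_{2^J}\le\frac1{32S}+\frac1{16S}\le\beta$, Lemma 4 gives (9).

For $j\le J$, (5) gives $\beta_{2^j}\le2^{-j}$. By Lemma 4,
$$\mathbb E\|D_0\|^2\le8\phi_i(w),\qquad\mathbb E\|D_j-D_{j-1}\|^2\le12\cdot2^{-j}\phi_i(w).$$
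Finally, $\mathbb E\|\Delta^i\|^2\le2\mathbb E\|D_0\|^2+2\sum_{j=1}^J2^j\,\mathbb E\|D_j-D_{j-1}\|^2$, which gives (10). ∎

### D.2 Proof of Theorem 2

Put $\phi=\frac1N\sum_i\phi_i$. Condition on the history before the cohort of round $t$ is drawn. Write $y=\tilde w_t$ and $v=\mathbb E\Delta_t=\frac1N\sum_iv_i$. By averaging and Jensen's inequality, (9) holds for $\phi$ and $v$ at the point $y$.

We first bound the second moment of $\Delta_t$. If $S>1$, the off-diagonal terms of $\mathbb E\|\Delta_t\|^2$ add up to
$$\frac{S-1}{SN(N-1)}\sum_{i\ne j}\langle v_i,v_j\rangle\le\frac{(S-1)N}{S(N-1)}\|v\|^2\le\|v\|^2.$$
If $S=1$, there are no such terms. With (10) we obtain
$$\mathbb E\|\Delta_t\|^2\le\|v\|^2+\nu\phi(y),\qquad\nu=\frac{16+24J}S.$$

Young's inequality gives $\langle\nabla\phi(y),v\rangle\ge\frac34\|v\|^2-\|v-\nabla\phi(y)\|^2$. By smoothness of $\phi$, (9) and the last display,
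$$\mathbb E\phi(u_{t+1})\le\big(1+2\beta+\tfrac34\nu\big)\phi(y)-\tfrac14\mathbb E\|\Delta_t\|^2. \tag{11}$$

For the other sequence, use $\theta(w_t-y)=y-u_t$. Then apply (9) at $x=0$ and $x=u_t$, together with $\theta^2s\|y\|^2\le2m\theta^2s\,\phi(y)=\frac\theta4\phi(y)$:
$$\begin{aligned}\theta^2\mathbb E\|w_{t+1}\|^2&\le(1-s)\theta^2\|w_t\|^2+\theta^2s\|y\|^2-\theta\langle v,y\rangle+(1-s)\langle v,u_t-y\rangle+\tfrac14\mathbb E\|\Delta_t\|^2\\&\le(1-s)\big(\theta^2\|w_t\|^2+\phi(u_t)\big)+\Big(\frac\theta4-(1-\beta)(1-s+\theta)\Big)\phi(y)+\tfrac14\mathbb E\|\Delta_t\|^2.\end{aligned}$$

Add (11), so that the second moments cancel. Since $s\le\theta/8$ and $\beta\le1/8$, the total coefficient of $\phi(y)$ is at most
$$3\beta+\frac34\nu-\frac\theta2\le\frac{18(J+1)}S-\frac\theta2\le0.$$
Thus $\Psi_t=\phi(u_t)+\theta^2\|w_t\|^2$ satisfies $\mathbb E\Psi_{t+1}\le(1-s)\mathbb E\Psi_t$.

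We have $\Psi_0\le(\frac12+\theta^2)\|w_0\|^2$ and $\theta\ge1/S$. Hence $\mathbb E\|w_T\|^2\le2S^2(1-s)^T\|w_0\|^2$. Finally,
$$\frac1s=8\max\Big\{\sqrt m,\ \frac{36(J+1)m}S\Big\},$$
and $J\le4+\log_2S\le\ell$ gives the stated order. The cost per client was bounded in Appendix B. ∎

## E Proofs of the Lower Bounds

**Proof of Theorem 3.** Take $w_0=0$. Let $M$ be the total number of groups, and put $k=qK$ and $\Gamma=\cosh(k\omega)$.

*Step 1: a polynomial inequality.* Define the nodes
$$\lambda_j=\frac{L+\mu}2-\frac{L-\mu}2\cos\frac{j\pi}k,\qquad j=0,\dots,k,$$
and let $\mathcal L_j$ be their Lagrange basis polynomials. The sign of $\mathcal L_j(0)$ is $(-1)^j$. Let $C_k$ be the Chebyshev polynomial of degree $k$. Then $C_k\big(\frac{L+\mu-2\lambda}{L-\mu}\big)$ equals $(-1)^j$ at $\lambda=\lambda_j$ and equals $\Gamma$ at $\lambda=0$. Hence $\sum_j|\mathcal L_j(0)|=\Gamma$, and $\pi_j=|\mathcal L_j(0)|/\Gamma$ defines a probability vector.

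For $\alpha\in\{0,\dots,k\}^M$, put $\pi_\alpha=\prod_{e=1}^M\pi_{\alpha_e}$ and $\lambda_\alpha=(\lambda_{\alpha_1},\dots,\lambda_{\alpha_M})$. Let $P$ be a polynomial in $M$ variables with $P(0)=1$. Suppose it depends on at most $n$ variables and has degree at most $k$ in each. Lagrange interpolation in those variables gives $1\le\Gamma^n\sum_\alpha\pi_\alpha|P(\lambda_\alpha)|$. By the Cauchy–Schwarz inequality,
$$\sum_\alpha\pi_\alpha P(\lambda_\alpha)^2\ge\Gamma^{-2n}. \tag{12}$$

*Step 2: the instance.* Put $Q=TKNB+1$ and $D=2Q(k+1)^M$. Let $\mathbb R^d$ be a direct sum of copies of $\mathbb R^D$, one for each $\alpha$. For a group $e$, let $H_e$ act on block $\alpha$ as multiplication by $\lambda_{\alpha_e}$. The matrices $H=(H_1,\dots,H_M)$ commute.

Fix a unit vector $b\in\mathbb R^D$, and let $v$ be the unit vector with blocks $\sqrt{\pi_\alpha}\,b$. Draw a Haar-distributed orthogonal matrix $U$. Give every client $i$ of group $e$ the noiseless loss
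$$f_i(w)=\tfrac12\langle Uw-v,\ H_e(Uw-v)\rangle.$$
Assumptions 1–5 hold with $w^*=U^\top v$. The gradient is $U^\top H_e(Uw-v)$, and the value is determined by $Uw$.

*Step 3: revealing the rotation.* Condition on the cohorts and on the method's seed. We generate $U$ gradually. We maintain a subspace $E$, initially $\{0\}$, on which $U^\top$ has been revealed. By invariance of Haar measure, $U$ is conditionally uniform among the orthogonal maps that agree with what has been revealed. We use two operations, each applied to a vector determined by the information revealed so far.

1. *Reveal $Uw$.* If $w\in U^\top E$, nothing changes. Otherwise the component of $Uw$ orthogonal to $E$ has a known length and a uniform direction in $E^\perp$. We generate this direction by projecting a fresh standard Gaussian vector $\zeta_l$ onto $E^\perp$ and normalizing. Then $E$ becomes $E+\operatorname{span}\{\zeta_l\}$.
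2. *Reveal $U^\top x$.* We draw it from its conditional law, using separate randomness. Then $E$ becomes $E+\operatorname{span}\{x\}$.

In each stage, first apply operation 1 to all queries. Then apply operation 2 to the corresponding vectors $x=H_e(Uw-v)$. This determines all answers of the stage. At the end, apply operation 1 to $\hat w$. At most $Q$ Gaussian vectors are used, and we may draw $\zeta_1,\dots,\zeta_Q$ in advance, independently of the cohorts.

*Step 4: counting degrees.* Let $Z_\alpha\subset\mathbb R^D$ be the span of the $\alpha$-blocks of $\zeta_1,\dots,\zeta_Q$. Let $\Pi$ be the orthogonal projection onto $\bigoplus_\alpha Z_\alpha^\perp$. It commutes with every $H_e$ and annihilates every $\zeta_l$.

Let $k_e$ be the number of stages so far in which group $e$ has taken part. We claim that after every stage
$$\Pi E\subseteq\{P(H)\Pi v:\ P(0)=0,\ \deg_eP\le k_e\text{ for all }e\}.$$
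Operation 1 does not change $\Pi E$. So each query of the next stage has $\Pi Uw=P(H)\Pi v$, where $P$ obeys the previous degree bounds. Operation 2 then adds the vector $H_e(P(H)-I)\Pi v$ to $\Pi E$. Its polynomial vanishes at $0$, and only its degree in variable $e$ can grow, by one. This proves the claim.

The final use of operation 1 gives $\Pi(v-U\hat w)=P(H)\Pi v$ for some $P$ with $P(0)=1$ and $\deg_eP\le k_e$. On the participation event in the theorem, this $P$ satisfies (12).

Let $\chi_\alpha$ be the squared length of the projection of $b$ onto $Z_\alpha$. On the same event,
$$\|\hat w-w^*\|^2\ge\|P(H)\Pi v\|^2=\sum_\alpha\pi_\alpha(1-\chi_\alpha)P(\lambda_\alpha)^2\ge\Big(1-\sum_\alpha\chi_\alpha\Big)\Gamma^{-2n}.$$
Each $\chi_\alpha$ has mean $Q/D$, so their sum has mean $1/2$. The sum is independent of the participation event, whose probability is at least $1/2$. The expected error is therefore at least $\frac14\Gamma^{-2n}$ on average over $U$, and hence for some fixed $U$. ∎

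**Proof of Corollary 1.** For $\kappa\ge2$ we have $\omega\le3/\sqrt\kappa$. Also $\cosh x\le\min\{e^x,e^{x^2/2}\}$ for $x\ge0$.

(a) First put all clients in one group, so that $n=1$ and $q=T$. Theorem 3 gives $4\epsilon\ge e^{-6TK/\sqrt\kappa}$.

Next make each client its own group. The probability that some client appears twice is at most $\binom T2S^2/N\le1/2$. So we may take $n=ST$ and $q=1$, which gives $4\epsilon\ge e^{-9STK^2/\kappa}$.

(b) Make each cohort a group, and put any remaining clients in one further group. Then $n=T$ and $q=1$, which gives $4\epsilon\ge e^{-9TK^2/\kappa}$. ∎
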